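# How Many Games Are Needed to Find the Best Bradley–Terry Player?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Each of $n$ players has an unknown value $v_i$, and $i$ beats $j$ with probability $v_i/(v_i+v_j)$. Games are scheduled one at a time until the player of largest value can be named with error probability at most $\delta$. For every set of values, we determine the coefficient of $\ln(1/\delta)$ in the optimal expected number of games, up to universal constant factors. It is an explicit quantity that can be as small as $\ln n$, whereas earlier explicit guarantees have a coefficient of order at least $n$. One rule attains it without knowing the values. Apart from the usual cost of near ties, its overhead is of order $n\ln\ln(1/\delta)$, and we prove that this order cannot be reduced. We also treat the Bayesian model of Zhang and Ross, in which the values are independent exponentials. For large $n$, a multiple elimination tournament that gives each player about $\ln(1/\delta)/\ln\ln n$ lives is optimal, including the leading constant.

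**Keywords:** best arm identification; dueling bandit; Bradley–Terry–Luce model; elimination tournament

**MSC:** 62L05; 62F07; 62J15

## 1. Introduction

There are $n\ge2$ players, with unknown positive values $v_1,\dots,v_n$ having a unique maximum. Games are independent and follow the Bradley–Terry–Luce model [1,2], so that $i$ beats $j$ with probability $v_i/(v_i+v_j)$. After each game, a policy either selects the next pair or stops and names a player. Call a policy *$\delta$-correct* if, whatever the values, it stops with probability 1 and names the best player with probability at least $1-\delta$. We ask how small the mean of its number of games $N$ can be.

Zhang and Ross [3] studied the search for the best player in two models. When the best player has a known advantage, they gave a knockout rule with a guarantee proportional to $n\ln(1/\delta)$. When the values are independent exponentials, they proposed a Thompson sampling rule and assessed it by simulation. Exponential values have a feature that is often assumed away: their ratios are unbounded as $n$ grows. A single loss to an opponent known to be weak is then strong evidence that the loser is not the best. We determine what such evidence is worth once the games needed to show that the opponent is weak are also counted.

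Knockout rules that are optimal in the worst case go back to [4,5], and bounds depending on the values appear in [6–9]. The strongest explicit guarantee we know of is that of Saha and Gopalan [8] and Ren, Liu and Shroff [9]. As given in [9], it has order
$$\sum_i \epsilon_i^{-2}\big(\ln(1/\delta)+\ln\ln(1/\epsilon_i)\big),$$
where the best player beats $i$ with probability $1/2+\epsilon_i$. This is never below order $n\ln(1/\delta)$. Heckel et al. [10] showed that a parametric model saves at most logarithmic factors when win probabilities are bounded away from 0 and 1. Goldberger and Rudi [11] studied the allocation problem that governs the limit $\delta\to0$. Our bounds are explicit, hold for all $\delta\le0.1$, and put no restriction on the values.

In Section 2, we assign a *depth* to each player and show that the depths determine the coefficient of $\ln(1/\delta)$. The upper bound comes from a rule that uses a chain of players to certify a weak opponent. We also find the exact order of the additive term that such a guarantee requires.

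In Section 3, we return to exponential values and find the asymptotically smallest mean number of games, with its constant. The last section lists what remains open.

## 2. The Bradley–Terry–Luce Model with Arbitrary Values

Throughout, $\delta\le0.1$, $\Lambda=\ln(1/\delta)$ and $\sigma(x)=1/(1+e^{-x})$. The letter $C$ denotes a universal constant that may change from line to line. Call $\theta_i=\ln v_i$ the *rating* of $i$, so that $i$ beats $j$ with probability $\sigma(\theta_i-\theta_j)$. For the analysis only, number the players so that $\theta_1>\theta_2\ge\dots\ge\theta_n$. Define the gaps $g_j=\theta_j-\theta_{j+1}$, and let $\Delta_i=\theta_1-\theta_i$.

The *depth* $D_i$ of player $i\ge2$ is the solution $d\in(0,i)$ of
$$d=\sum_{j<i}\min\{g_j,\ \ln(ei/d)\}, \tag{1}$$
and $D_1=0$. The solution exists and is unique, because the right side is continuous and nonincreasing in $d$, tends to $\Delta_i$ as $d\to0$, and is less than $i$ at $d=i$. It follows from (1) that $D_i$ is nondecreasing in $i$ and that
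$$\sum_{j<i}\min\{g_j,1\}\le D_i\le\min\{\Delta_i,i\}. \tag{2}$$
Thus $D_i=\Delta_i$ if no gap above $i$ exceeds 1, and $D_i\ge1$ if $\Delta_i\ge1$. Informally, $x$ straight wins certify a gap of only about $\ln x$, and $D_i$ is the part of $\Delta_i$ that is worth certifying. Put
$$H=\sum_{i=2}^n\max\Big\{\frac1{D_i},\frac1{D_i^2}\Big\}.$$

**Theorem 1.**

*(a) There is a $\delta$-correct policy such that, for all values,*
$$E[N]\le C\Big(H\Lambda+n\ln\Lambda+\sum_{i:\,0<\Delta_i<1}\Delta_i^{-2}\ln\ln\frac e{\Delta_i}\Big). \tag{3}$$

*(b) For every $\delta$-correct policy and all values, $E[N]\ge\max\{H\Lambda/70,\ 0.8(n-1)\}$.*

*(c) For every $C_0>0$ there are $c>0$ and a sequence of pairs $(n,\delta)$, with $\delta\to0$, along which every $\delta$-correct policy has $E[N]\ge C_0H\Lambda+c\,n\ln\Lambda$ for some values with $\Delta_2\ge1$.*

Hence, for any values and all sufficiently small $\delta$, the optimal mean number of games is within universal constant factors of $H\ln(1/\delta)$. Table 1 gives examples, each obtained directly from (1). In all of them the earlier guarantee has a coefficient of order $n$.

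**Table 1.** The order of the optimal coefficient of $\ln(1/\delta)$.

| Values | Order of $D_i$ | Order of $H$ |
|---|---|---|
| $v_1=x\ge e$, all others 1 | $\min\{\ln x,\ln i\}$ | $n/\min\{\ln x,\ln n\}$ |
| $v_i=1/i$ | $\ln i$ | $n/\ln n$ |
| $v_i=e^{-\sqrt i}$ | $\sqrt i$ | $\sqrt n$ |
| $v_i/v_{i+1}\ge e$ for all $i$ | $i$ | $\ln n$ |

**Remark 1.**

- By (2), $H\ge\sum_{i=2}^n1/i$, so the last row is the easiest possible case.
- The lower bound stated for every instance in [8] contains a term that, for pairwise games, has order $n\ln(1/\delta)$. Part (a) shows that this term does not hold for every instance, although it is right in the worst case.
- The last term of (3) is the usual cost of near ties. For two players it cannot be avoided uniformly [12]. Sharper forms are now known for Gaussian bandits [13,14], and we do not refine it here.

### 2.1. Building a Ladder

To *compare* $i$ with $j$ at tolerance $\epsilon\le1$ and error $\gamma\le1/2$, let them play $\lceil C\epsilon^{-2}\ln(1/\gamma)\rceil$ games. The verdict is "above" if the fraction won by $i$ exceeds $\sigma(2\epsilon)$, "below" if it is less than $\sigma(-2\epsilon)$, and "close" otherwise. These verdicts are *accurate* if, respectively,
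$$\theta_i-\theta_j\ge\epsilon,\qquad \theta_i-\theta_j\le-\epsilon,\qquad|\theta_i-\theta_j|\le3\epsilon .$$
Because $\sigma'\ge1/25$ on $[-3,3]$, Hoeffding's inequality shows that the verdict is accurate with probability at least $1-\gamma$.

The first lemma uses the multiplicative weights approach to noisy search (see [15,16]).

**Lemma 1.** *From a group of at most $M$ players, using at most $C\epsilon^{-2}\ln(2M/\gamma)$ games per player, one can form a list with the following properties, which hold with probability at least $1-\gamma$. Ratings decrease by at least $\epsilon$ at each step of the list, and every rating in the group is within $3\epsilon$ of a listed one.*

**Proof.** Start the list with any player and treat the others one at a time. For a newcomer $x$, give each listed player weight 1 and repeat the following step $T=\lceil C\ln(2M/\gamma)\rceil$ times. Choose a weighted median $b$ of the list, and let $x$ play $\lceil C\epsilon^{-2}\rceil$ games against $b$. If $x$ wins a majority, halve the weights of $b$ and all later players. Otherwise, halve the weights of $b$ and all earlier players. Each step multiplies the total weight by at most $3/4$.

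Suppose the list is correct so far, and let $b^*$ be a listed player nearest in rating to $x$. Any other listed $b$ is at distance at least $\epsilon/2$ from $x$, and $x$ and $b^*$ lie on the same side of $b$. So a step with $b\ne b^*$ halves the weight of $b^*$ with conditional probability at most $0.01$. By Azuma's inequality, this happens at most $0.05T$ times, except with probability $\gamma/(2M)$. On the other hand, the weight of $b^*$ is halved at least $T\log_2(4/3)-\log_2M\ge0.35T$ times. Hence $b^*$ is chosen at least $0.3T$ times.

At most three players are chosen that often. Compare $x$ with them and with their neighbors in the list, at tolerance $\epsilon$ and error $\gamma/(18M)$. If some verdict is "close", discard $x$. Otherwise, insert $x$ just after the last player that it was judged to be below, or at the head if there is none. The players compared include those immediately above and below $x$ in rating. Accurate verdicts therefore preserve both properties, and a union bound over the newcomers completes the proof. □

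A *ladder* is a list of players $b_0,b_1,\dots$, called *rungs*. For an integer $K\ge2$, call it *good* if

- $y_j:=\theta_{b_{j-1}}-\theta_{b_j}\ge1$ for each $j\ge1$, and
- every player $i$ with $\sum_{j<i}\min\{g_j,1\}<K$ has a rating within 5 of the rating of some rung.

We build one by a knockout whose accuracy increases with the round, as in [3–5], played between groups, as in [9].

**Lemma 2.** *With at most $Cn\ln K$ games, one can form a ladder that is good with probability at least $0.95$.*

**Proof.** In round $t=1,2,\dots$, suppose more than $28Kt^2$ players remain. Split them into as few groups of size at most $28Kt^2$ as possible. Apply Lemma 1 to each group with $\epsilon_t=1/(6t^2)$ and $\gamma_t=2^{-t}/(40K)$, and retain only the first $7Kt^2$ players of each list. If instead at most $28Kt^2$ players remain, apply Lemma 1 to all of them with $\epsilon=1$ and $\gamma=1/40$, and take the resulting list as the ladder.

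Each round at least halves the number of players. The number of games is therefore at most $\sum_tCn2^{-t}t^5\ln K\le Cn\ln K$.

Let $u_1=1$, and let $u_{r+1}$ be the first player with rating less than $\theta_{u_r}-1$, if there is one. If $u_{K+1}$ exists and $i\ge u_{K+1}$, then $\sum_{j<i}\min\{g_j,1\}\ge K$. So each player that the ladder must cover has a rating in one of the intervals $[\theta_{u_r}-1,\theta_{u_r}]$, $r\le K$.

For each $r\le K$ follow a representative, initially $u_r$. In round $t$, replace it by a listed player of its group whose rating is within $3\epsilon_t$. Since $\sum_t3\epsilon_t<1$, the representative stays within 1 of $u_r$. Consequently, it and all players listed before it have ratings in the intervals above. A correct list has at most $K(6t^2+1)\le7Kt^2$ players in these intervals, so the representative is retained.

This argument needs at most $K$ lists in each round, and the final list, to be correct. The probability that one of them is not is at most $\sum_tK\gamma_t+1/40=0.05$. Otherwise, each player to be covered is within $1+1+3$ of a rung. □

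### 2.2. A Ladder Rule

The rule measures each step of the ladder by a match that ends when the upper player has a specified number of wins. The next lemma allows these measurements to be added without a union bound over the steps.

**Lemma 3.** *Let $q\ge1$ and $c\ge2$ be integers. Suppose a player's rating minus that of an opponent is $y$, of either sign. They play until the player has $cq$ wins. Let $X$ be the opponent's number of wins, and let*
$$Z=\ln\frac{(c-1)q}{X+q}.$$
*Then $E[e^{qZ}]\le e^{qy}$ and $E[e^{-Z}]=(ce^{-y}+1)/(c-1)$.*

**Proof.** Let $M=cq$ and $p=\sigma(y)$, so that $P(X=x)=\binom{M+x-1}{x}p^M(1-p)^x$. Because
$$\Big(\frac{M-q}{x+q}\Big)^q\le\frac{(M-1)\cdots(M-q)}{(x+1)\cdots(x+q)}=\binom{M+x-1}{x+q}\Big/\binom{M+x-1}{x},$$
we have
$$E[e^{qZ}]\le\Big(\frac p{1-p}\Big)^q\sum_{x\ge0}\binom{M+x-1}{x+q}p^{M-q}(1-p)^{x+q}\le e^{qy}.$$
The last step holds because the summands are distinct probabilities of a negative binomial distribution. The second claim follows from $E[X]=Me^{-y}$. □

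In the following procedure, an eliminated player can no longer be named but can still serve as a rung.

**An Attempt with Error $\delta$**

- *Ladder.* Form a ladder by Lemma 2, with $K=\lceil240\Lambda\rceil+1$. All $n$ players are alive.
- *Screening.* For $s=0,1,\dots$, put $q=2^s$ and $d=3\Lambda/2^s$. As long as $d\ge16$, run the following phase, where $n_s$ is the number of players alive at its start.
  - For each rung $b_j$ with $1\le j\le n_s$, play the match of Lemma 3, with $b_{j-1}$ as the player, $b_j$ as the opponent, and $c=c_j=1+\lceil7\sqrt{n_s/j}\,\rceil$. Call its statistic $Z_j$.
  - The *benchmark* is the first of these rungs $b_k$ with $Z_1+\dots+Z_k\ge2d$. If there is none, the phase ends.
  - Eliminate the benchmark. Every other live player plays it $1500q$ times, and is eliminated upon losing at least $2q$ of these games.
- *Playoff.* For $r=1,2,\dots$, as long as at least two players are alive, put $\epsilon=2^{-r}$ and run the following round.
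  - Select a leader by a knockout among the live players, with byes as needed. Its $t$th stage uses comparisons at tolerance $\epsilon/(6t^2)$ and error $2^{-t}/16$, and either player advances on "close". The knockout itself eliminates nobody.
  - Compare every other live player with the leader at tolerance $\epsilon$ and error $\delta/(4r^2)$. Eliminate those judged "below".
- Name the remaining player, or any player if none remains.

The playoff is the exponential-gap elimination method of [17], adapted to duels as in [9].

**Lemma 4.** *Whatever the ladder, an attempt eliminates player 1 with probability at most $\delta$.*

**Proof.** Fix a screening phase and condition on the past. By Lemma 3,
$$\exp\{q(Z_1+\dots+Z_k-\theta_{b_0}+\theta_{b_k})\},\qquad k\ge0,$$
is a nonnegative supermartingale starting at 1. By the maximal inequality, it reaches $e^{qd}$ with probability at most $e^{-qd}=\delta^3$. If it does not, any benchmark is rated at least $d$ below $b_0$, and hence at least $d$ below player 1. Player 1 then loses $2q$ games to it with probability at most
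$$\binom{1500q}{2q}e^{-2qd}\le(750e)^{2q}e^{-2qd}\le e^{16q-2qd}\le\delta^3 .$$
There are at most $\Lambda$ phases, so screening contributes at most $2\Lambda\delta^3\le\delta/2$. In the playoff, player 1 is eliminated only by an inaccurate comparison with a leader. This contributes at most $\sum_r\delta/(4r^2)<\delta/2$. □

We next connect the screening to the depths. Let $m_s$ be the number of players, including player 1, with $D_i<80d=240\Lambda/2^s$.

**Lemma 5.** *If the ladder is good, then $E[n_{s+1}\mid\text{the past at the start of phase }s]\le m_s+n_s/4$.*

**Proof.** We may suppose that $n_s>m_s$. Let $m=m_s+1\le n_s$, so that $D_{m-1}<80d\le D_m$. By (2), $\sum_{j<m}\min\{g_j,1\}<80d+1\le K$. Hence each of the players $1,\dots,m$ is within 5 of a rung.

Let $b_k$ be the first rung with rating at most $\theta_m+5$. Then $\theta_{b_k}\ge\theta_m-5$. Also $k<m$, because the $k$ earlier rungs are all stronger than player $m$. For $1\le j\le k$, put $z_j=\min\{y_j,\ln(en_s/j)\}\ge1$. We claim that
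$$z_1+\dots+z_k\ge6d. \tag{4}$$

This is clear if $k>D_m$, so suppose that $k\le D_m$. Let $h=\ln(em/D_m)\ge1$, and note that $z_j\ge\min\{y_j,h\}$. By (1), the set
$$U=\bigcup_{i<m}\big(\theta_i-\min\{g_i,h\},\ \theta_i\big]\subset[\theta_m,\theta_1]$$
has length $D_m$. Its parts above $\theta_{b_0}$ and below $\theta_{b_k}$ each have length at most 5.

Now let $x\in U$ lie between $\theta_{b_j}$ and $\theta_{b_{j-1}}$. Some $i<m$ has $\theta_i\in[x,x+h]$. Because $i$ is within 5 of a rung, either $\theta_i\le\theta_{b_j}+5$ or $\theta_i\ge\theta_{b_{j-1}}-5$. So the part of $U$ between these two rungs has length at most $\min\{y_j,h+10\}\le11z_j$. Therefore $80d\le10+11\sum_jz_j$, which gives (4).

Since $c_j\ge8$ and $c_j-1\ge4e^{z_j/2}$, Lemma 3 gives
$$E[e^{-Z_j}]\le\tfrac87e^{-z_j}+\tfrac14e^{-z_j/2}\le e^{-z_j/2}.$$
By independence, (4) and Markov's inequality,
$$P(Z_1+\dots+Z_k<2d)\le e^{2d-3d}\le e^{-16}.$$
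Outside this event there is a benchmark, and its rating is at least $\theta_m-5$. A player $i\ge m$ loses each game to it with probability at least $\sigma(-5)>1/150$, so its mean number of losses is at least $10q$. By Chebyshev's inequality, it survives with probability at most $1/6.4$. The lemma follows because $e^{-16}+1/6.4<1/4$. □

An attempt that eliminates player 1 might never end. We deal with this by the interleaving device of Chen and Li [18].

**Ladder Rule**

- For $t=1,2,\dots$, run an independent attempt with error $\delta2^{-t}$. It is allotted the games whose serial numbers are odd multiples of $2^{t-1}$.
- Stop when some attempt names a player, and name that player.

**Proof of Theorem 1(a).** By Lemma 4, the error probability is at most $\sum_t\delta2^{-t}=\delta$. Write $B(\delta)$ for the expression in parentheses in (3). We first consider one attempt with error $\delta$, conditional on a good ladder.

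Let the screening phases be $0,\dots,S-1$, so that $3\Lambda/16<2^S\le\Lambda$. Multiply the inequality of Lemma 5 by $2^{s+1}$, take expectations and sum. After rearranging,
$$\sum_{s=0}^S2^sE[n_s]\le2n+4\sum_{s<S}2^sm_s\le2n+4\Lambda+1920\Lambda\sum_{i\ge2}\frac1{D_i}\le C(n+H\Lambda), \tag{5}$$
where we used $H\ge1/2$. Because $\sum_{j\le n_s}c_j\le16n_s$ and match $j$ has mean length at most $2c_jq$, phase $s$ uses on average at most $C2^sE[n_s]$ games. Thus (5) bounds the mean cost of screening. It also gives $\Lambda E[n_S]\le C(n+H\Lambda)$.

In the playoff, count only the rounds that begin with player 1 alive. Round $r$ costs at most $C4^r(\Lambda+\ln r)$ games for each live player other than player 1. For $i\ge2$, let $r_i$ be the first $r$ with $4\cdot2^{-r}<\min\{\Delta_i,1\}$.

Follow the strongest remaining player through each stage of the knockout. With probability at least $15/16$, the leader is within $\sum_t3\epsilon/(6t^2)<\epsilon$ of player 1. In that case, if $r\ge r_i$, player $i$ is rated more than $3\epsilon$ below the leader, and an accurate comparison eliminates it. So $i$ survives each such round with conditional probability at most $1/8$. The mean cost charged to a player $i$ who enters the playoff is therefore at most $C4^{r_i}(\Lambda+\ln r_i)$. This is at most $C\Lambda$ when $\Delta_i\ge1$, and at most $C\Delta_i^{-2}(\Lambda+\ln\ln(e/\Delta_i))$ otherwise.

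Adding the cost of the ladder, the games counted have mean at most $CB(\delta)$. Now $B(\delta2^{-t})\le CtB(\delta)$. By Lemmas 2 and 4 and Markov's inequality, attempt $t$ ends within $CtB(\delta)$ of its own games with probability at least $1-0.05-0.05-0.1=0.8$. Its $x$th game has serial number at most $2^tx$. Considering the first attempt that ends within its bound, we obtain
$$E[N]\le\sum_{t\ge1}(0.2)^{t-1}2^t\,CtB(\delta)\le CB(\delta).\qquad\square$$

### 2.3. A Lower Bound for Every Set of Values

Let $J$ be the player named, and let $L_i$ be the number of games lost by $i$, so that $N=\sum_iL_i$.

**Lemma 6.** *Let $\theta'$ be obtained by adding $u\ge0$ to $\theta_i$. Under any policy, a finite history in which $i$ loses $l$ games is at most $e^{ul}$ times as likely under $\theta$ as under $\theta'$.*

**Proof.** Each win of $i$ is at least as likely under $\theta'$. For each loss, use $\sigma(x)\le e^u\sigma(x-u)$. □

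**Proof of Theorem 1(b).** Suppose that $E[N]<\infty$. Raising a player $i\ne1$ above player 1 and applying Lemma 6 gives $P(L_i=0,J=1)\le\delta$. Thus $E[L_i]\ge1-2\delta$, and $E[N]\ge0.8(n-1)$.

Let $N_{ab}$ be the number of games between $a$ and $b$, and let kl denote Bernoulli relative entropy. The mean log likelihood ratio of $\theta$ to another rating vector $\theta'$ is
$$I(\theta')=\sum_{a<b}E[N_{ab}]\,\mathrm{kl}\big(\sigma(\theta_a-\theta_b),\sigma(\theta'_a-\theta'_b)\big).$$
By [19, Lemma 1], $I(\theta')\ge\mathrm{kl}(P_\theta(A),P_{\theta'}(A))$ for every event $A$ determined at stopping. Taking $A=\{J=1\}$ gives
$$I(\theta')\ge\kappa:=\mathrm{kl}(1-\delta,\delta)\ge\Lambda/2 \tag{6}$$
whenever some $i\ne1$ is the unique best player under $\theta'$. By continuity, (6) also holds if $i$ is tied for best.

First raise $\theta_i$ to $\theta_1$. Since $\mathrm{kl}(\sigma(x),\sigma(y))\le(x-y)^2/8$, player $i$ plays on average at least $8\kappa/\Delta_i^2$ games. Hence
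$$\kappa\sum_{i\ge2}\Delta_i^{-2}\le E[N]/4. \tag{7}$$

To bound $\sum1/D_i$, we shrink the large gaps before raising a player. Let $s(j)=\lfloor\log_2j\rfloor$. For $1\le s\le s(n)$, put
$$T_s=\sum_{i:\,s(i)=s}\frac1{D_i},\qquad h_s=\max\{1,\ln T_s\}.$$
Obtain $\theta^{(s)}$ from $\theta$ by replacing each gap $g_j$ with $s(j)\le s$ by
$$\min\{g_j,\ 2(h_s+s-s(j))\}.$$
We claim that
$$\sum_se^{h_s}I(\theta^{(s)})\le E[N]. \tag{8}$$

Fix $a<b$. Let $s_1<s_2<\cdots$ be the indices at which some gap between $a$ and $b$ is shortened. Other indices contribute nothing for this pair. Let $x_r$ be the rating difference of $a$ and $b$ under $\theta^{(s_r)}$. Clearly $x_r\ge2h_{s_r}$.

We also have $x_r\ge2r$. To see this, for each of $s_1,\dots,s_r$ choose one gap between $a$ and $b$ that it shortens. If gap $j$ is chosen $w\ge1$ times, the largest index choosing it is at least $s(j)+w-1$. Then $g_j>2w$, and the cap on this gap at index $s_r$ is also at least $2w$. Summing over the chosen gaps gives $x_r\ge2r$.

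Hence $x_r\ge h_{s_r}+r$. For $y\ge x$ we have $\mathrm{kl}(\sigma(y),\sigma(x))\le-\ln\sigma(x)\le e^{-x}$. So the coefficient of $E[N_{ab}]$ on the left of (8) is at most $\sum_{r\ge1}e^{-r}<1$, which proves (8).

Among the players with $s(i)=s$, call $i$ *costly* if $1/D_i\ge T_s/2^{s+1}$. Costly players account for at least half of $T_s$, and each satisfies $h_s\le\ln(ei/D_i)$. For $j<i$ we have $s-s(j)\le1.5\ln(ei/j)$. Moreover, by (1),
$$\sum_{j<i}\min\{g_j,\ln(ei/j)\}\le D_i+\sum_{1\le j\le D_i}\ln(D_i/j)\le2D_i .$$
Consequently, for a costly player,
$$\theta^{(s)}_1-\theta^{(s)}_i\le2\sum_{j<i}\min\{g_j,h_s\}+3\sum_{j<i}\min\{g_j,\ln(ei/j)\}\le8D_i .$$
Starting from $\theta^{(s)}$, raise $i$ to the rating of player 1. Lemma 6 and (6) give
$$\kappa\le I(\theta^{(s)})+8D_iE[L_i].$$

If $I(\theta^{(s)})\ge\kappa/2$, then $\kappa T_s\le2e^{h_s}I(\theta^{(s)})$. Otherwise $E[L_i]\ge\kappa/(16D_i)$ for each costly $i$, so that $\kappa T_s\le32\sum_{i:\,s(i)=s}E[L_i]$. Summing over $s$ and using (8),
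$$\kappa\sum_{i\ge2}\frac1{D_i}\le34E[N].$$
Finally, $D_i<1$ implies $D_i=\Delta_i$. Adding (7) therefore gives $\kappa H\le35E[N]$. □

### 2.4. The Doubly Logarithmic Term

The term $n\ln\Lambda$ in (3) pays for finding the ladder. To show that it is needed, we hide most of the useful rungs among large classes of equal players.

**Proof of Theorem 1(c).** Fix an integer $r\ge\max\{2,1500C_0\}$, and let $\epsilon=1/(60r^2)$. Let $G\to\infty$ through multiples of $r$, and put
$$n=G^2,\qquad \ell=\epsilon\ln n,\qquad\Lambda=7G\ell\ln n,\qquad t=\lfloor\ell n/2\rfloor .$$

Choose the ratings at random from the levels $0,-n,-2n,\dots$, as follows. The first $G$ levels hold one fixed player each. The following levels form $G$ consecutive classes of $r^2+1$ levels. Every other player independently chooses a class uniformly. Within that class, it takes each of the lower $r^2$ levels with probability $1/G$, and the top level otherwise. A player on one of the lower levels is *rare*.

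Call the ratings *typical* if there are at most $2r^2G$ rare players, and the first $G/r$ classes contain at most $2n/r$ players and at least $rG/2$ occupied levels. Each of the $rG$ lower levels of these classes is occupied with probability tending to $1-1/e$, and the occupancy indicators are negatively correlated. The other two counts are binomial. Chebyshev's inequality therefore shows that the ratings are typical with probability tending to 1.

We first bound $H$. If $k$ nonzero gaps lie above the player of rank $i\ge2$, then $D_i=k\ln(ei/D_i)\ge k$. Since $k=O(G)$, we also have $D_i\ge(k\ln n)/5$ when $i\ge n^{3/4}$ and $G$ is large. For typical ratings, every player other than the fixed ones has $k\ge G$, and all but $2n/r$ of them have $k\ge rG/2$. Thus
$$H\le1+\ln G+n^{1/4}+\frac{20n}{rG\ln n}\le\frac{21n}{rG\ln n},\qquad\text{so that}\quad C_0H\Lambda\le0.1\,\ell n. \tag{9}$$

Now run a $\delta$-correct policy for at most $t$ games. An *upset*, meaning a win over a player on a higher level, occurs with probability at most $te^{-n}$. Call a player *exposed* if it meets a member of its own class or plays more than $\ln n$ games. We show that
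$$P(\text{more than $G$ rare players are exposed})\le0.1+o(1). \tag{10}$$
By coupling, it suffices to prove (10) in the model in which upsets never occur.

Fix the policy's randomization. For each game, record who won and whether the two players are classmates. There are at most $4^t$ complete records, and each determines the pairs that played. A record in which $x$ players meet classmates requires at least $x/2$ independent coincidences of class, so its probability is at most $G^{-x/2}$. Hence $x\ge4\epsilon n$ has probability at most $4^tG^{-2\epsilon n}\le(2/e)^{\ell n}$. In addition, at most $2t/\ln n\le\epsilon n$ players play more than $\ln n$ games. So the mean number exposed is at most $6\epsilon n$.

A player's level within its class has no effect until it meets a classmate. Being exposed is therefore independent of being rare. The mean number of exposed rare players is thus at most $6\epsilon nr^2/G=G/10$, and Markov's inequality gives (10).

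Next fix typical ratings, a set $F$ of at most $G$ rare players, and a player $i\ne1$. Let $A(F,i)$ be the event that $N\le t$, $J=1$, no upset occurs, $L_i\le\ell$, and every rare player outside $F$ plays at most $\ln n$ games.

Form new ratings as follows. Keep the levels of the fixed players, the top level of each class, and the levels of the members of $F$. Move each player not on a kept level up to the nearest kept level. Then space the kept levels, of which there are at most $3G$, a distance $2\ln n$ apart.

On $A(F,i)$, consider the likelihood ratio of the old ratings to the new. A game between players who have become equal contributes at most 2, and it involves a rare player outside $F$. Any other game contributes at most $1+n^{-2}$. Finally, add $6G\ln n$ to the new rating of $i$, which makes $i$ the unique best player. By $\delta$-correctness and Lemma 6,
$$P(A(F,i))\le2^{2r^2G\ln n}(1+n^{-2})^t\,e^{6G\ell\ln n}\,\delta=\exp\{-G\ell\ln n+O(G\ln n)\}.$$
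Because $\ell\to\infty$, the sum over the at most $n2^{2r^2G}$ choices of $(F,i)$ tends to 0.

If $N\le t$, some $i\ne1$ has $L_i\le\ell$. Taking $F$ to be the set of exposed rare players and using (10), we obtain $P(N\le t)\le0.1+o(1)$. So for some typical ratings $P(N>t)\ge0.8$, and then $E[N]\ge0.4\,\ell n$. By (9), and because $\Lambda\le n$ for large $G$, this is at least $C_0H\Lambda+0.3\,\epsilon\, n\ln\Lambda$. □

## 3. The Bayesian Model with Exponential Values

As in [3], let the values $V_1,\dots,V_n$ be independent exponentials with mean 1. The players are no longer numbered by rank. Write $V^*=\max_iV_i$ and $\Delta_i=\ln(V^*/V_i)$. Let $N^*(n,\delta)$ be the infimum of $E[N]$ over policies whose error probability is at most $\delta$, where both quantities are averaged over the prior. The posterior requirement used in [3] is discussed in Remark 2. Put
$$\beta=\ln\ln n,\qquad\rho=\frac{\ln(1/\delta)}{\ln\ln n}.$$

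**Theorem 2.** *Let $n\to\infty$ and $\delta\to0$, with $\delta\ge n^{-\alpha}$ for a fixed $\alpha<1$. For every fixed $\eta\in(0,1)$,*
$$(1-o(1))\,\lceil(1-\eta)\rho\rceil\,n\le N^*(n,\delta)\le(1+o(1))\,\lceil(1+\eta)\rho\rceil\,n .$$
*In particular, if $\delta=(\ln n)^{-a}$ with $a>0$ not an integer, then $N^*\sim\lceil a\rceil n$. If $\rho\to\infty$, then $N^*\sim n\ln(1/\delta)/\ln\ln n$.*

Thus single, double and triple elimination are each optimal in their own range of $\delta$. In particular, the error probability can be made to tend to 0 with $n+o(n)$ games. To first order, this is the length of a knockout in which the better player always wins.

### 3.1. A Multiple Elimination Rule

**Multiple Elimination Rule**

- Let $k=\lceil(1+\eta)\rho\rceil$. While more than $n/\beta^2$ players are alive, choose two live players uniformly at random and have them play one game. A player is eliminated at its $k$th loss.
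- Apply the Ladder Rule with error $\delta^2$ to the survivors. If it has not stopped within $\mu/p$ games, name any player. The numbers $p$ and $\mu$ are given in (12) and (13).

**Proof of the upper bound in Theorem 2.** Let $\epsilon=\delta/\ln^4n$. Let $\mathcal G$ be the event that
$$\sum_iV_i\le2n,\qquad \ln n-2\beta\le V^*\le3\ln n,\qquad\text{and no $\Delta_i$ lies in }(0,\epsilon).$$
The first two conditions fail with probability at most $(2/e)^n+e^{-\ln^2n}+n^{-2}$.

Given $V^*=y$ in the stated range, the $\Delta_i$ of each other player has density
$$\frac{ye^{-x}\exp(-ye^{-x})}{1-e^{-y}},\qquad x>0 .$$
For $x\le1/\ln n$ we have $ye^{-x}\ge y-3$, so this density is at most $C(\ln^3n)/n$. It follows that $P(\mathcal G^c)\le C\delta/\ln n$.

On $\mathcal G$, for large $n$, a player with $\Delta_i<1$ has $V_i>(\ln n)/3$. The mean number of players with such a value is $n^{2/3}$. Splitting the sum at $\Delta_i=1/\ln n$, we get
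$$E\Big[I\{\mathcal G\}\sum_{i:\,0<\Delta_i<1}\Delta_i^{-2}\Big]\le\frac{C\ln^7n}{\delta}+n^{2/3}\ln^2n. \tag{11}$$

The first stage has at most $kn$ games, because each game uses up one life. Condition on values in $\mathcal G$. When $m>n/\beta^2$ players are alive, the conditional probability that the best player plays and loses the next game is at most
$$\frac2{m(m-1)}\sum_j\frac{V_j}{V^*}\le\frac{16\beta^4}{n\ln n}.$$
Hence, for large $n$, the best player is eliminated with probability at most
$$\binom{kn}k\Big(\frac{16\beta^4}{n\ln n}\Big)^k\le\Big(\frac{16e\beta^4}{\ln n}\Big)^k=e^{-(1-o(1))k\beta}\le\delta^{1+\eta/2}.$$
Let $\mathcal G'$ be the event that $\mathcal G$ occurs and the best player survives the first stage. Then
$$P(\mathcal G'^c)\le p:=\delta^{1+\eta/2}+C\delta/\ln n=o(\delta). \tag{12}$$

Let $N'$ be the length of the second stage without truncation. On $\mathcal G'$, the survivors have $H\le n/\beta^2+\sum_{0<\Delta_i<1}\Delta_i^{-2}$. Both $\Lambda$ and $\ln\ln(e/\epsilon)$ are at most $\ln n$. So Theorem 1(a) and (11) give
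$$E[N'I\{\mathcal G'\}]\le\mu:=C\Big(\frac{n\Lambda}{\beta^2}+\frac{\ln^8n}\delta+n^{2/3}\ln^3n\Big). \tag{13}$$
Since $\Lambda\le k\beta$ and $\delta\ge n^{-\alpha}$, we have $\mu=o(kn)$.

With truncation, the second stage has mean length at most $\mu+p(\mu/p)=2\mu$. By Markov's inequality, the probability that $\mathcal G'$ occurs and the stage is cut short is at most $p$. Thus $E[N]\le kn+2\mu$, and the error probability is at most $2p+\delta^2=o(\delta)$. □

### 3.2. The Matching Lower Bound

**Proof of the lower bound in Theorem 2.** Now let $k=\lceil(1-\eta)\rho\rceil$. Take any policy that stops with probability 1 and has error probability at most $\delta$. We show that nearly every player must lose $k$ times.

Fix $\gamma\in(0,1)$, and put $y=\ln(n/\gamma)$ and $A_i=\{L_i<k,\ J\ne i\}$. Fix values in $(0,y]$ for the players other than $i$. By Lemma 6, changing $V_i$ from any point of $[\gamma,y]$ to any point of $(y,y+1]$ divides the probability of $A_i$ by at most
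$$R=\Big(\frac{y+1}\gamma\Big)^{k-1}=e^{(1+o(1))(k-1)\beta}\le\delta^{-(1-\eta/2)}$$
for large $n$. The interval $(y,y+1]$ has prior probability at least $\gamma/(2n)$, and a value there makes $i$ the best player. Integrating over the prior gives
$$P(A_i,\ V_i\ge\gamma,\ V^*\le y)\le\frac{2nR}\gamma\,P(i\text{ is best},\ J\ne i).$$
The probabilities on the right sum over $i$ to at most $\delta$. Also $P(V_i<\gamma)\le\gamma$ and $P(V^*>y)\le\gamma$. Hence
$$\frac1n\sum_iP(A_i)\le2\gamma+\frac{2\delta^{\eta/2}}\gamma .$$
Let $n\to\infty$ and then $\gamma\to0$. The number $Q$ of players with fewer than $k$ losses satisfies $E[Q]\le1+\sum_iP(A_i)=o(n)$. Since $N\ge k(n-Q)$, the result follows. □

**Remark 2.** Zhang and Ross [3] require the posterior probability of a correct choice to be at least $1-\delta$ whenever the policy stops. Both bounds of Theorem 2 hold for the number of games under that requirement, with probability tending to 1.

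- Their requirement implies ours, and the last proof gives $N\ge(1-o(1))\lceil(1-\eta)\rho\rceil n$ with probability tending to 1.
- The Multiple Elimination Rule has error probability $o(\delta)$, and its second stage has mean length $o(\lceil(1+\eta)\rho\rceil n)$. By Markov's inequality, with probability tending to 1 it stops within the upper bound and has posterior error at most $\delta$. When its posterior error exceeds $\delta$, play round robins until the requirement is met. This happens eventually, because the results of infinitely many round robins determine the best player. We make no claim about the mean length of this continuation.

## 4. Conclusions

In the Bradley–Terry–Luce model, a weak player accounts for about $\ln(1/\delta)/D_i$ games, where the depth $D_i$ is given by (1). The Ladder Rule attains the resulting coefficient $H$ for every set of values, and no $\delta$-correct policy improves on that coefficient by more than a constant factor at any set of values. Its additive term $n\ln\ln(1/\delta)$ has the smallest order possible in such a guarantee. For exponential values and many players, random pairing with a suitable number of lives, followed by a short playoff, is optimal to first order.

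Several questions remain. The constants in the Ladder Rule are large, and we have not tried to make it practical. For a particular set of values and moderate $\delta$, parts (a) and (b) of Theorem 1 can differ by a doubly logarithmic factor. Theorem 2 does not give the exact constant when $\delta$ is fixed or when $\rho$ tends to a positive integer.

## References

1. Bradley, R.A.; Terry, M.E. Rank analysis of incomplete block designs: I. The method of paired comparisons. *Biometrika* **1952**, *39*, 324–345.
2. Luce, R.D. *Individual Choice Behavior: A Theoretical Analysis*; Wiley: New York, NY, USA, 1959.
3. Zhang, Z.; Ross, S.M. Finding the best dueler. *Mathematics* **2023**, *11*, 1568.
4. Feige, U.; Raghavan, P.; Peleg, D.; Upfal, E. Computing with noisy information. *SIAM J. Comput.* **1994**, *23*, 1001–1018.
5. Falahatgar, M.; Orlitsky, A.; Pichapati, V.; Suresh, A.T. Maximum selection and ranking under noisy comparisons. In Proceedings of ICML, 2017.
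6. Szörényi, B.; Busa-Fekete, R.; Paul, A.; Hüllermeier, E. Online rank elicitation for Plackett–Luce: A dueling bandits approach. *Adv. Neural Inf. Process. Syst.* **2015**, *28*, 604–612.
7. Chen, X.; Li, Y.; Mao, J. A nearly instance optimal algorithm for top-k ranking under the multinomial logit model. In Proceedings of SODA, 2018; arXiv:1707.08238.
8. Saha, A.; Gopalan, A. From PAC to instance-optimal sample complexity in the Plackett–Luce model. *arXiv* **2019**, arXiv:1903.00558.
9. Ren, W.; Liu, J.; Shroff, N.B. The sample complexity of best-k items selection from pairwise comparisons. In Proceedings of ICML, 2020; arXiv:2007.03133.
10. Heckel, R.; Shah, N.B.; Ramchandran, K.; Wainwright, M.J. Active ranking from pairwise comparisons and when parametric assumptions don't help. *arXiv* **2016**, arXiv:1606.08842.
11. Goldberger, M.; Rudi, N. Optimal top-k identification from pairwise comparisons. *arXiv* **2026**, arXiv:2607.08979.
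12. Farrell, R.H. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Stat.* **1964**, *35*, 36–72.
13. Aronow, P.M.; Kallus, N.; Lopatto, P. A positive resolution of the gap-entropy conjecture. *arXiv* **2026**, arXiv:2609.10529.
14. Yao, J.; Zhao, J.; Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. *arXiv* **2026**, arXiv:2609.13703.
15. Karp, R.M.; Kleinberg, R. Noisy binary search and its applications. In Proceedings of SODA, 2007.
16. Emamjomeh-Zadeh, E.; Kempe, D.; Singhal, V. Deterministic and probabilistic binary search in graphs. In Proceedings of STOC, 2016.
17. Karnin, Z.; Koren, T.; Somekh, O. Almost optimal exploration in multi-armed bandits. In Proceedings of ICML, 2013.
18. Chen, L.; Li, J. On the optimal sample complexity for best arm identification. *arXiv* **2015**, arXiv:1511.03774.
19. Kaufmann, E.; Cappé, O.; Garivier, A. On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* **2016**, *17*, 1–42.
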